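# Instability of On-policy Kernel Policy Iteration at the Optimal Policy, and Its Removal by Local Quadratic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of on-policy kernel policy iteration with continuous actions assumes that each policy visits the whole post-decision state space. We ask whether the algorithm preserves this property when it starts with it. With Nadaraya-Watson smoothing of bandwidth $b$, it does not. For every problem with a nonconstant value function in a smooth class, a perturbation of the optimal policy of size $2b$ grows to exact order $b^{1/2^n}$ after $n$ iterations. After about $\log_2\log(1/b)$ iterations, the loss exceeds a constant independent of the bandwidth and the sample size. If the value function is concave, no perturbation is needed, and in a simple storage problem the loss is permanent. Local polynomials of degree at least two are locally stable, and degree one is the borderline case.

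## 1 Introduction

We study approximate policy iteration for Markov decision processes with continuous, vector-valued actions. Ma & Powell (2010) proposes to simulate the current policy, estimate its post-decision value function by kernel smoothing, and act greedily, with no exploration. The convergence analysis assumes that all policies generate well-behaved data. For example, its assumption 4.1.d requires every invariant density to be bounded away from zero. Only the first policy is chosen by the user, however. The others are produced by maximizing a kernel estimate.

Our objective is to determine whether those policies still cover the state space. We consider a very favorable case, in which the problem is smooth, the optimal policy covers the space in one step, and the algorithm starts at or next to that policy. The answer depends on the degree of the smoother.

A localized overestimate of height $t$ attracts the decisions within a distance of order $\sqrt t$, and so opens a hole of that radius in the next sample. A local average does not reproduce slopes, so it overestimates by order $\sqrt t$ near such a hole. Theorem 3.1 proves that the recursion $t\mapsto\sqrt t$ governs the algorithm until the error reaches constant size. Theorem 4.1 shows that the algorithm may never recover, even as the bandwidths shrink and the samples grow. Theorem 5.1 shows that local quadratic regression converges from every policy in a fixed neighborhood of the optimum.

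Local averaging is usually regarded as a safe approximation. It preserves contraction (Gordon (1995)), and it is consistent when the sampling distribution is fixed (Ormoneit & Sen (2002)). For continuous actions and adaptive data, Haußmann et al. (2026) obtains minimax rates for fitted Q-iteration under an imposed exploration floor. Liang et al. (2026) avoids exploration by using exogenous inputs, linear features and a spanning set of post-decision states. Duan & Wainwright (2024) uses curvature in the action to obtain fast rates.

The closest negative results concern policy oscillation (see Bertsekas (2011)). Young & Sutton (2020) identifies greedy decisions about rarely visited states as its cause. It gives finite examples in which the algorithm converges to the worst policy because states with very different values share an estimate. Russo (2020) shows that policy iteration with aggregation error $\epsilon$ can lose order $\epsilon/(1-\gamma)$ per period, even with on-policy weights. In these examples the loss scales with the coarseness of the approximation. In ours, the problem and the discount factor are fixed, and the loss stays bounded away from zero as the approximation is refined.

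Section 2 gives the preliminaries. Section 3 proves the instability theorem, section 4 treats the storage problem, and section 5 analyzes local polynomials. Section 6 concludes with the limits of the results.

## 2 Mathematical preliminaries

### 2.1 Post-decision states and the problem class

The post-decision state space is $\mathcal Y=[0,\ell]^d$ with $\ell\le1$. In pre-decision state $x$ we choose $y\in\mathcal Y$ and receive a bounded measurable contribution $C(x,y)$, continuous in $y$. The next state has law $P(\cdot|y)$, and the discount factor is $\gamma\in(0,1)$. A Borel policy $\pi$ generates $y_0,x_1,y_1,\dots$ with $y_i=\pi(x_i)$. Let $\mathcal F_i$ be the history up to $y_i$, let $C_i=C(x_i,y_i)$, and let
$$V^\pi(y_0)=\mathbb E\sum_{t\ge1}\gamma^{t-1}C_t .$$

Write $V^*$ and $\pi^*$ for the optimal value function and policy, and define
$$Q(x,y)=C(x,y)+\gamma V^*(y),\qquad \Delta(x,y)=Q(x,\pi^*(x))-Q(x,y).$$
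Along a trajectory of any policy, put $y_i^*=\pi^*(x_i)$, $\Delta_i=\Delta(x_i,y_i)$ and $\xi_i=Q(x_i,y_i^*)-V^*(y_{i-1})$. By Bellman's equation the $\xi_i$ are martingale differences. Let $\sigma$ be a uniform bound on $|\xi_i|$. Since $C_i+\gamma V^*(y_i)=V^*(y_{i-1})+\xi_i-\Delta_i$,
$$\sum_{t=1}^H\gamma^{t-1}C_{i+t}=V^*(y_i)+\sum_{t=1}^H\gamma^{t-1}(\xi_{i+t}-\Delta_{i+t})-\gamma^HV^*(y_{i+H}),\tag{1}$$
and therefore
$$V^*(y_0)-V^\pi(y_0)=\mathbb E\sum_{t\ge1}\gamma^{t-1}\Delta_t.\tag{2}$$

The following assumption is in force throughout.

**Assumption 2.1**

*a. The gradient $\nabla V^*$ exists, is bounded by $L$ and is $L$-Lipschitz.*

*b. There are $\lambda>0$ and $\Lambda\ge1$ such that, for every $x$, we have $\Delta(x,y)\ge\lambda|y-\pi^*(x)|^2$ and $Q(x,\cdot)+\Lambda|\cdot|^2$ is convex.*

*c. When $x\sim P(\cdot|y)$, the decision $\pi^*(x)$ has a density $p(\cdot|y)$ on $\mathcal Y$. It is bounded above, bounded away from zero and Lipschitz, uniformly in $y$.*

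If $\pi^*(x)$ is interior, maximality forces every subgradient of $Q(x,\cdot)+\Lambda|\cdot-\pi^*(x)|^2$ at $\pi^*(x)$ to vanish. In that case
$$\Delta(x,y)\le\Lambda|y-\pi^*(x)|^2.\tag{3}$$

**Example 2.1** Let $V$ be any smooth function on $\mathcal Y$. The state is $x=(y^-,W)$, where $y^-$ is the previous decision and $W$ is a fresh uniform point of $\mathcal Y$. Let
$$C(x,y)=V(y^-)-\gamma V(y)-|y-W|^2 .$$
Bellman's equation gives $V^*=V$ and $\pi^*(x)=W$. Assumption 2.1 holds with $\lambda=\Lambda=1$, and $\sigma=0$.

### 2.2 Policy iteration

We consider the two kernel smoothing schemes of Ma & Powell (2010). Given weights $w_i(y)$ computed from $y_1,\dots,y_m$, the *finite horizon* estimate is
$$\hat V(y)=\sum_{i=1}^m w_i(y)\sum_{t=1}^H\gamma^{t-1}C_{i+t}.\tag{4}$$
For nonnegative weights summing to one, the *fixed point* estimate is the unique solution of
$$\hat V(y)=\sum_{i=1}^m w_i(y)\big(C_{i+1}+\gamma\hat V(y_{i+1})\big).\tag{5}$$

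**Figure 1: On-policy kernel policy iteration**

> **Step 0:** Choose $\pi_0$, bandwidths $b_n$, sample sizes $m_n$ and horizons $H_n$.
>
> **Step 1:** For $n=0,1,\dots$:
>
> **Step 1a.** Simulate a fresh trajectory of $\pi_n$ from any state.
>
> **Step 1b.** Compute $\hat V_n$ by (4) or (5).
>
> **Step 1c.** Select $\pi_{n+1}(x)\in\arg\max_{y\in\mathcal Y}\{C(x,y)+\gamma\hat V_n(y)\}$.

We write $E_n=\hat V_n-V^*$, and we drop the index $n$ from the parameters when discussing a single iteration.

**Lemma 2.1 (Greedy step)**

*a. If $y=\pi_{n+1}(x)$ and $y^*=\pi^*(x)$, then*
$$\lambda|y-y^*|^2\le\Delta(x,y)\le\gamma\big(E_n(y)-E_n(y^*)\big).$$

*b. The policy $\pi_{n+1}$ never chooses $y$ if there is $z\in\mathcal Y$ with $2y-z\in\mathcal Y$ and*
$$\gamma\big(\tfrac12E_n(z)+\tfrac12E_n(2y-z)-E_n(y)\big)>\Lambda|y-z|^2.$$

**Proof:** The greedy policy maximizes $Q(x,\cdot)+\gamma E_n$, which gives part a. Assumption 2.1.b implies
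$$Q(x,y)\le\tfrac12Q(x,z)+\tfrac12Q(x,2y-z)+\Lambda|y-z|^2.$$
Hence in part b one of $z$ and $2y-z$ is strictly preferred to $y$. ∎

### 2.3 Concentration inequalities

Probabilities for one iteration are conditional on the earlier iterations. The next two lemmas hold under every policy. The phrase "for small $b$" refers to a threshold that does not depend on the policy, $m$ or $H$. The averaged density $\bar p=m^{-1}\sum_{i=1}^m p(\cdot|y_{i-1})$ satisfies the bounds of assumption 2.1.c.

**Lemma 2.2 (Design)** *Let $M$ be a constant. Suppose the functions $f_y$ on $\mathcal Y$ satisfy $|f_y|\le M$, $|f_y-f_{y'}|\le M|y-y'|/b$ and $\int f_y^2\le Mb^d$. If $mb^{d+4}\ge1$ and $b$ is small, then with probability at least $1-m^{-2}$,*
$$\sup_{y\in\mathcal Y}\Big|\frac1{mb^d}\sum_{i=1}^m f_y(y_i^*)-\frac1{b^d}\int_{\mathcal Y}f_y\,\bar p\Big|\le b.$$

**Proof:** By Freedman (1975), a centered martingale with increments bounded by $a$ and predictable variation at most $v$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2ax))$. For fixed $y$, take $a=2M$, $v=O(mb^d)$ and $x=mb^{d+1}/2$. The exponent has order $mb^{d+2}\ge m^{2/(d+4)}$. Now take a union bound over a grid of mesh $b^{d+2}/(4M)$, which has $m^{O(1)}$ points. Passing to the nearest grid point changes the expression by at most $b/2$. ∎

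We call $\zeta_i=\sum_{t=1}^H\gamma^{t-1}\eta_{i,t}$ a *discounted noise* with bound $\bar\sigma$ if each $\eta_{i,t}$ is $\mathcal F_{i+t}$-measurable, is bounded by $\bar\sigma$, and has mean zero given $\mathcal F_{i+t-1}$.

**Lemma 2.3 (Noise)** *If each $g_i$ is bounded and $\mathcal F_i$-measurable, then for all $\alpha,u>0$,*
$$\mathbb P\Big(\Big|\sum_i g_i\zeta_i\Big|>\frac{\alpha\bar\sigma^2}{2(1-\gamma)^2}\sum_i g_i^2+\frac u\alpha\Big)\le2\exp(-u).$$

**Proof:** Let $s=\sum_{t\le H}\gamma^{t-1}$. For each $t$, successive conditioning and Hoeffding's lemma give
$$\mathbb E\exp\Big(\pm\alpha s\sum_i g_i\eta_{i,t}-\tfrac12\alpha^2s^2\bar\sigma^2\sum_i g_i^2\Big)\le1.$$
Average the exponents with weights $\gamma^{t-1}/s$, and apply the inequalities of Jensen and Markov. ∎

## 3 Policy iteration with Nadaraya-Watson smoothing

A compactly supported kernel gives $0/0$ inside a hole, and proposition 5.1 shows that this can happen after one iteration. We therefore use the Gaussian kernel. We also let the algorithm widen the kernel where data are scarce, so that the failure cannot be blamed on a few noisy observations. Define
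$$g_{y,r}(u)=\min\Big\{1,\exp\frac{r^2-|u-y|^2}{2b^2}\Big\}.$$
Given an integer $k\le m$, let $r(y)$ be the least $r\ge0$ with $\sum_i g_{y,r}(y_i)\ge k$, and set
$$w_i(y)=g_{y,r(y)}(y_i)\Big/\sum_j g_{y,r(y)}(y_j).\tag{6}$$
For $k=1$ we have $r(y)\le\min_i|y-y_i|$, so these are exactly the ordinary Nadaraya-Watson weights.

**Assumption 3.1** *For all $n$, we have $b_n\le b_0$, $m_nb_n^{d+4}\ge1$, $\gamma^{H_n}\le b_n^2$ and*
$$\lfloor b_n^{-3}\rfloor\le k_n\le m_nb_n^{d+1}.$$
*If $\sigma=0$ and estimate (4) is used, the lower bound may be replaced by $k_n\ge1$.*

**Remark:** The assumption allows the usual bandwidth $b=m^{-1/(d+4)}$, the choice $b=m^{-1/(2d+4)}$ of Ma & Powell (2010), and arbitrarily large samples. It also covers ordinary Nadaraya-Watson weights for any $\sigma$ and either estimate once $m\ge b^{-3}\exp(d/(2b^2))$, because the choice $k=\lfloor b^{-3}\rfloor$ then gives $r(y)=0$.

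We first show that the bias is, to first order, a directional derivative of a squared distance to the data. For Gaussian weights the gradient formula below is the mean shift identity of Fukunaga & Hostetler (1975). Its nearest-neighbor counterpart appears in Chazal et al. (2011).

Let $\mathcal W_k$ be the set of probability vectors in $\mathbb R^m$ with entries at most $1/k$, and define
$$F_y(w)=\tfrac12\sum_i w_i|y-y_i|^2+b^2\sum_i w_i\log(mw_i),\qquad\Phi(y)=\min_{w\in\mathcal W_k}F_y(w).$$
The second sum lies in $[0,\log m]$. The bias is
$$B(y)=\sum_i w_i(y)V^*(y_i)-V^*(y).$$

**Lemma 3.1 (Potential)**

*a. The weights (6) minimize $F_y$ and are continuous in $y$. The function $\Phi$ is continuously differentiable, with $\nabla\Phi(y)=y-\sum_i w_i(y)y_i$.*

*b. We have $|\nabla\Phi|\le\sqrt{2\Phi}$, $\ |B|\le L\sqrt{2\Phi}$ and $|B+\nabla V^*\cdot\nabla\Phi|\le L\Phi$.*

*c. We have $\sqrt{2\Phi(y)}\ge\min_i|y-y_i|$. If $k\le mb^{d+1}$ and at least $mb^{d+1}$ of the $y_i$ lie within $\delta+b$ of $y$, then $\sqrt{2\Phi(y)}\le\delta+b^{3/4}$ for small $b$.*

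**Proof:** At the weights (6), $\partial F_y/\partial w_i$ equals a constant minus $\frac12(r(y)^2-|y-y_i|^2)_+$. The subtracted term is nonzero only when $w_i=1/k$, so the first-order condition on $\mathcal W_k$ holds. Strict convexity makes the minimizer unique, and compactness then makes it continuous in $y$. The envelope theorem gives the gradient.

Part b follows from $\sum_i w_i(y)|y-y_i|^2\le2\Phi(y)$, the Cauchy-Schwarz inequality and Taylor's formula. The first claim of part c is immediate. For the second, equal weights on the nearby points give $2\Phi(y)\le(\delta+b)^2+2(d+1)b^2\log(1/b)$. ∎

**Lemma 3.2 (Sampling error)** *Let $mb^{d+4}\ge1$. For small $b$, each of the following holds with probability at least $1-b^3$.*

*a. Every ball of radius $b$ centered in $\mathcal Y$ contains at least $mb^{d+1}$ of the points $y_1^*,\dots,y_m^*$.*

*b. If $k\ge\lfloor b^{-3}\rfloor$ and $\zeta$ is a given discounted noise with a fixed bound, then $\sup_y|\sum_i w_i(y)\zeta_i|\le b^{5/4}$.*

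**Proof:** For part a, apply lemma 2.2 to $f_y(u)=(1-|u-y|/b)_+$.

For part b, apply lemma 2.3 to $g_i=g_{y,r}(y_i)$, with $\alpha=b^{4/3}$ and $u=b^{-1/3}$, on a grid of mesh $b^4$ in $(y,r^2)\in\mathcal Y\times[0,d]$. The failure probability is at most $b^{-O(1)}\exp(-b^{-1/3})$. Passing to the nearest grid point multiplies each $g_i$ by $1+O(b^2)$. Since $g_i^2\le g_i$, we obtain
$$\Big|\sum_i g_i\zeta_i\Big|\le O(b^{4/3})\sum_i g_i+b^{-5/3}$$
for all $(y,r)$. At $r=r(y)$, divide by $\sum_i g_i\ge\lfloor b^{-3}\rfloor$. ∎

We now describe the initial policy. Write $b=b_0$. Let $y^\circ$ be a point with $\nabla V^*(y^\circ)=\nu e$, where $\nu>0$ and $|e|=1$. We consider two cases.

**(A)** The point $y^\circ$ lies in the relative interior of a facet of $\mathcal Y$, the vector $e$ points strictly inward, and $\pi_0=\pi^*$.

**(B)** The point $y^\circ$ is interior, and $\pi_0$ equals $\pi^*$ except that decisions within $b$ of $y^\circ$ are moved to $y^\circ+be$.

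Case (B) is available whenever $V^*$ is nonconstant. Case (A) is available whenever $V^*$ is nonconstant and concave. To see this, take an interior point where some partial derivative is nonzero, and move downhill in that coordinate to the boundary. By concavity the partial derivative keeps its sign.

**Theorem 3.1 (Square root growth of the error)** *Run the algorithm with weights (6), either estimate, and initial policy (A) or (B), under assumption 3.1. Let $t_n=b^{1/2^n}$. There are $c,c'>0$ and $\tau\in(0,1)$, depending only on the problem and $y^\circ$, such that for small $b$ the following holds with probability at least $1-b$. For every $n\ge1$ with $t_n\le\tau$,*
$$ct_n\le\|\hat V_n-V^*\|_\infty\le c't_n,\qquad\|\pi_n-\pi^*\|_\infty\le c't_n,$$
*and $\pi_n$ avoids a ball of radius $ct_n$ contained in $\mathcal Y$. At iteration $N=\lfloor\log_2(\log b/\log\tau)\rfloor$,*
$$V^*(y)-V^{\pi_N}(y)\ge c\quad\text{for all }y\in\mathcal Y.$$

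Closely spaced peaks of equal height need not enlarge the holes between them. The proof therefore shows both that a peak persists and that the error in the bulk of the space lags behind it.

**Proof:**

*Step 1: Notation and constants.* Let $S=\partial\mathcal Y\cup\{y^\circ\}$ and $\rho(y)=\operatorname{dist}(y,S)$. There are $R>0$ and $\theta\in(0,1]$ such that
$$o+ue\in\mathcal Y,\quad\rho(o+ue)\ge\theta u\qquad\text{whenever }o\in S,\ |o-y^\circ|\le R,\ 0\le u\le R.\tag{7}$$
In case (A), $\theta$ is the inward normal component of $e$. In case (B), $\theta=1$.

We prove by induction that, for $t=t_n\le\tau$:

(i) $|E_n|\le At$ on $\mathcal Y$;

(ii) $|E_n(y)|\le At^{5/4}$ whenever $\rho(y)\ge t^{3/4}$;

(iii) $E_n(z_n)\ge at$ at some point $z_n$ with $|z_n-y^\circ|\le t^{3/4}$.

To fix the constants, put
$$\kappa=\sqrt{2A/\lambda},\quad D=L(\kappa+1),\quad h=\sqrt{\frac{\gamma}{16\Lambda}},\quad U=\frac{\sqrt{3/\lambda}+2}\theta,\quad c_1=\frac{\nu\theta^2h^2}{32U}.$$
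Let $c_d,c_d'$ be the dimensional constants found in step 3. Since $D=O(\sqrt A)$, we can choose $A\ge2\Lambda$ with $\kappa\ge c_d'$ and $A\ge2(D+3)/(1-\gamma)$. Set $a=\min\{c_1^2,c_d\theta\nu\}/2$.

Finally, let $\tau=\min\{\tau_0,R^{4/3}\}$, where $\tau_0$ is small enough for the finitely many comparisons of powers made below. For estimate (4), the constants $A$, $a$ and $\tau_0$ depend only on $d,\gamma,\lambda,\Lambda,L,\nu,\theta$.

At each iteration $n\le N$ we assume the event in lemma 3.2.a. We also assume the event in lemma 3.2.b for the noise $\sum_t\gamma^{t-1}\xi_{i+t}$, with $H=1$ for estimate (5). This is trivial when $\sigma=0$. For estimate (5) we further assume it for the conditionally centered indicators of $\{\rho(y^*_{i+1})<2t_n^{3/4}\}$. By assumption 2.1.c, this last event gives
$$\sup_y\sum_i w_i(y)\,1\{\rho(y^*_{i+1})<2t_n^{3/4}\}=O(t_n^{3/4}).\tag{8}$$
All these events hold with probability at least $1-3(N+1)b^3\ge1-b$. The rest of the proof is deterministic.

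*Step 2: The bias dominates the error.* Suppose that at iteration $n$, with $t=t_n$,
$$\Delta_i\le2At^2,\quad|y_i-y_i^*|\le t^{3/4},\quad|B|\le Dt,\quad|B|\le Dt^{5/4}\text{ on }\{\rho\ge t^{3/4}\}.\tag{9}$$
We claim that
$$\|E_n-B\|_\infty\le\frac{D+3}{1-\gamma}\,t^{5/4}\le\frac A2\,t^{5/4}.\tag{10}$$
For estimate (4), identity (1) bounds the left side by $b^{5/4}+2At^2/(1-\gamma)+b^2\|V^*\|_\infty$. This suffices because $b\le t$. For estimate (5),
$$E_n(y)-B(y)=\sum_i w_i(y)\big(\xi_{i+1}-\Delta_{i+1}+\gamma E_n(y_{i+1})\big).$$
If $\rho(y^*_{i+1})\ge2t^{3/4}$, then (9) gives $|B(y_{i+1})|\le Dt^{5/4}$. Using (8) for the remaining indices,
$$(1-\gamma)\|E_n-B\|_\infty\le b^{5/4}+2At^2+Dt^{5/4}+O(t^{7/4}).$$
This proves (10). Since $D\le A/2$, statement (9) therefore implies (i) and (ii).

*Step 3: The first iteration.* Write $\pi_0=J\circ\pi^*$, where $|Ju-u|\le2b$. With $v=(Ju-y)/b$, apply lemma 2.2 to the functions $\exp(-|v|^2/2)$ and $v_j\exp(-|v|^2/2)$ of $u$. This adds $(d+1)m_0^{-2}$ to the failure probability, which remains below $b$.

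The total Gaussian weight at any $y$ has order $m_0b^d$, which exceeds $k_0$. Hence $r(y)=0$. Since $\bar p$ is Lipschitz and bounded below,
$$\sum_i w_i(y)(y_i-y)=bM(y)+O(b^2),\qquad M(y)=\frac{\int_{\mathcal Y}v\exp(-|v|^2/2)\,du}{\int_{\mathcal Y}\exp(-|v|^2/2)\,du}.$$

We have $|M|\le c_d'$. By symmetry and the Gaussian tail bound, $M(y)=O(b)$ when $\rho(y)\ge b^{3/4}$. Moreover, $e\cdot M(y^\circ)\ge c_d\theta$ for some $c_d>0$. In case (A) this holds because $M(y^\circ)$ is $\sqrt{2/\pi}$ times the inward normal, up to $O(b)$. In case (B) it holds because $J$ moves the ball $|v|\le1$ to the point $v=e$, which is the unique maximizer of the odd function $(e\cdot v)\exp(-|v|^2/2)$.

Lemma 3.1.c gives $\Phi=O(b^{3/2})$, so $B=b\,\nabla V^*\cdot M+O(b^{3/2})$. Also $\Delta_i\le4\Lambda b^2$ by (3). Thus (9) holds at $n=0$, and (10) gives (iii) with $z_0=y^\circ$.

*Step 4: Selecting a peak.* Assume (i)–(iii) at iteration $n$, and let $s=t_{n+1}\le\tau$. Then $t_n=s^2\ge b$. We use the standard device of a penalized maximum. Let $z$ maximize
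$$E_n(y)\,2^{-|y-y^\circ|/s^{7/8}}$$
over $\mathcal Y$. The maximum is at least $as^2/2$ by (iii). With $\omega=\sqrt{E_n(z)}$, we obtain
$$\sqrt{a/2}\,s\le\omega\le\sqrt A\,s,\qquad|z-y^\circ|\le s^{7/8}\log_2(2A/a),$$
and
$$E_n(y)\le2\omega^2\quad\text{whenever }|y-z|\le s^{7/8}.\tag{11}$$
Since $\omega^2>As^{5/2}$, statement (ii) provides $o\in S$ with $|o-z|<s^{3/2}$. Both $|o-y^\circ|$ and $U\omega$ are at most $s^{3/4}/2\le R$, so (7) applies. Define
$$q=o+h\omega e,\qquad q'=o+U\omega e.$$

*Step 5: The peak opens a hole at $q$.* Let $|y-q|\le\theta h\omega/2$. Since $s^{3/2}\le\theta h\omega/2$, we have $|y-z|\le2h\omega$, and $2y-z$ lies within $\frac32\theta h\omega$ of $o+2h\omega e$. By (7), both $y$ and $2y-z$ belong to $\mathcal Y$ and have $\rho\ge s^{3/2}$. Statement (ii) now gives
$$\gamma\big(\tfrac12E_n(z)+\tfrac12E_n(2y-z)-E_n(y)\big)\ge\tfrac12\gamma\omega^2-\tfrac32\gamma As^{5/2}>\tfrac14\gamma\omega^2\ge\Lambda|y-z|^2.$$
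By lemma 2.1.b, $\pi_{n+1}$ avoids this ball.

From here on, $y_i$, $\Phi$ and $B$ refer to iteration $n+1$. Lemma 3.1.c gives
$$\Phi(q)\ge\theta^2h^2\omega^2/8.\tag{12}$$

*Step 6: The bulk lags behind.* By lemma 2.1.a and (i), $\Delta_i\le2As^2$ and $\|\pi_{n+1}-\pi^*\|_\infty\le\kappa s$. By the same lemma and (ii),
$$|y_i-y_i^*|\le\kappa s^{5/4}\quad\text{if }\rho(y_i)\ge s^{3/2}\text{ and }\rho(y_i^*)\ge s^{3/2}.\tag{13}$$
Lemmas 3.2.a and 3.1.c, together with $b^{3/4}\le s^{3/2}$, give $\sqrt{2\Phi}\le(\kappa+1)s$ everywhere. If $\rho(y)\ge s^{3/4}$, then (13) applies to every $y_i^*$ within $b$ of $y$, so $\sqrt{2\Phi(y)}\le(\kappa+1)s^{5/4}$. Lemma 3.1.b yields (9), and hence (i) and (ii), at iteration $n+1$.

*Step 7: The hole creates a higher peak.* Suppose $|y_i^*-q'|\le b$. By (7), $\rho(y_i^*)\ge\theta U\omega-b\ge s^{3/2}$, so $E_n(y_i^*)\ge-As^{5/2}\ge-\omega^2$. Also $|y_i-z|=O(s)$, so $E_n(y_i)\le2\omega^2$ by (11). Lemma 2.1.a gives $|y_i-y_i^*|\le\sqrt{3/\lambda}\,\omega$. By the choice of $U$, it follows that $\rho(y_i)\ge2\omega-b\ge s^{3/2}$.

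Thus (13) applies to all these indices, and $\Phi(q')=O(s^{5/2})$ as in step 6. Comparing with (12), the mean value theorem gives a point $z_{n+1}$ between $q$ and $q'$ with
$$-e\cdot\nabla\Phi(z_{n+1})\ge\frac{\theta^2h^2\omega}{16U}.$$
This point is within $s^{3/4}$ of $y^\circ$, so $|\nabla V^*(z_{n+1})-\nu e|\le Ls^{3/4}$. Lemma 3.1.b and (10) give
$$E_{n+1}(z_{n+1})\ge2c_1\omega-O(s^{5/4})\ge c_1\sqrt{a/2}\,s\ge as.$$
This proves (iii) and closes the induction.

*Step 8: The loss.* The policy $\pi_N$ avoids a ball of radius $r_0=\frac12\theta h\sqrt{a/2}\,t_N$, and $t_N>\tau^2$. When $y_1^*$ falls in the concentric ball of radius $r_0/2$, we have $\Delta_1\ge\lambda r_0^2/4$. Assumption 2.1.c and (2) bound the loss below by a positive multiple of $\tau^{2d+4}$. ∎

## 4 A storage problem in which the loss is permanent

One might hope that later iterations, with more data and smaller bandwidths, repair the damage. Consider example 2.1 with $d=1$ and $V(y)=y$, so that
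$$C(x,y)=y^--\gamma y-(y-W)^2.$$
An amount $y$ is bought at unit price $\gamma$ and sold in the next period at unit price one. There is a penalty for missing a random target $W$. We break ties by taking the smallest maximizer, so greedy decisions depend only on $W$.

**Theorem 4.1 (Failure of convergence)** *For every $\gamma\in(0,1)$ there are $\ell,c,\epsilon>0$ with the following property. Start at $\pi_0=\pi^*$ and use estimate (4) with weights (6). Suppose assumption 3.1 holds with $k_n\ge\lfloor b_n^{-3}\rfloor$, and that*
$$\sum_n b_n\sqrt{\log m_n}\le\epsilon.$$
*Let $N$ be as in theorem 3.1. For small $b=b_0$, with probability at least $1-b$,*
$$V^*(y)-V^{\pi_n}(y)\ge c\quad\text{for all }y\in\mathcal Y\text{ and all }n\ge N+2.$$

The theorem applies, for instance, to $b_n=2^{-n}b$ and $m_n=\lceil b_n^{-6}\rceil$ for every small $b$.

**Proof:** At iteration $n$, put $f(y)=\sum_i w_i(y)y_i-y=-\Phi'(y)$. By (1) and the independence of the targets, the $i$-th return equals $y_i$ plus a constant plus a discounted noise with bound 2. We assume both events of lemma 3.2 at every iteration, which has probability at least $1-2\sum_n b_n^3\ge1-b$.

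Up to a constant and an error of at most $\gamma b_n^{5/4}$, the greedy objective is then $\gamma f(y)-(y-W)^2$. Every decision $y$ of $\pi_{n+1}$ therefore satisfies
$$f(u)-f(y)\le\frac{2\ell}\gamma|y-u|+2b_n^{5/4}\quad\text{for all }u\in\mathcal Y.\tag{14}$$

*Step 1: A large hole appears.* The induction in theorem 3.1 applies with $y^\circ=0$ and $R=\ell/8$. Its constants $A$, $a$ and $\tau_0$ depend only on $\gamma$, so $\tau=(\ell/8)^{4/3}$ for small $\ell$. Let $t=t_N\in(\tau^2,\tau]$ and
$$\mu=\min\{\tfrac12\sqrt{\gamma at},\ \ell/4\}.$$
For small $\ell$ we have $z_N\le t^{3/4}\le\mu/2$. If $y\in[\mu/2,\mu]$, then both $y$ and $2y-z_N$ lie in $[t^{3/4},\ell/2]$, and
$$\tfrac12\gamma at-\tfrac32\gamma At^{5/4}>\mu^2\ge|y-z_N|^2.$$
By (ii), (iii) and lemma 2.1.b, $\pi_{N+1}$ avoids $[\mu/2,\mu]$. At iteration $N+1$ we therefore have $\Phi(3\mu/4)\ge\mu^2/32\ge c_2\ell^{8/3}$, where $c_2>0$ depends only on $\gamma$.

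*Step 2: The top of the interval is abandoned.* Let $y=\ell-\delta$ be a decision of $\pi_{N+2}$. For small $b$, the right side of (14) is at most $\chi=3\ell^2/\gamma$. Since $f(y)\le\delta$, we get $f\le\delta+\chi$ everywhere. Integrating $\Phi'=-f$ gives
$$\Phi(\ell)\ge c_2\ell^{8/3}-\ell(\delta+\chi).$$
Since $f(0)\ge0$, inequality (14) also gives $f(y)\ge-\chi$. Using the weights $w(y)$ in $F_\ell$,
$$\Phi(\ell)\le\tfrac12\ell\sum_i w_i(y)(\ell-y_i)+\epsilon^2\le\tfrac12\ell(\delta+\chi)+\epsilon^2.$$
Together these give
$$\delta\ge\tfrac23c_2\ell^{5/3}-3\ell^2/\gamma-\epsilon^2/\ell.$$
Choose $\ell\le\gamma/4$ small and then $\epsilon$ small. We obtain $\delta\ge\delta_0:=c_2\ell^{5/3}/3$.

*Step 3: The top is never regained.* Let $u=\sup_x\pi_n(x)$, so that all distances $u-y_i$ are nonnegative. Let $Z$ be such a distance drawn with weights $w(u)$, and let $Z_0$ be uniform on the $k_n$ smallest distances.

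The distance under any weights in $\mathcal W_{k_n}$ stochastically dominates $Z_0$, so we can couple $Z\ge Z_0\ge0$. Since $w(u)$ minimizes $F_u$,
$$(\mathbb EZ-\mathbb EZ_0)^2\le\mathbb EZ^2-\mathbb EZ_0^2\le2b_n^2\log m_n.$$
We have $u+f(u)=u-\mathbb EZ$, while $y+f(y)\le u-\mathbb EZ_0$ for every $y$. Hence
$$f(u)-f(y)\ge y-u-b_n\sqrt{2\log m_n}.$$
If $y>u$ is a decision of $\pi_{n+1}$, comparison with (14) gives $y-u\le7b_n\sqrt{\log m_n}$.

Take $7\epsilon\le\delta_0/2$ and sum over iterations. No policy after $\pi_{N+1}$ chooses a point above $\ell-\delta_0/2$. By (2), the loss is at least $\mathbb E(W-\ell+\delta_0/2)_+^2>0$. ∎

## 5 Policy iteration with local polynomials

Ma & Powell (2010) offers local polynomials as an alternative smoother for estimate (4). For a fixed sampling distribution, they remove the design and boundary bias of Nadaraya-Watson smoothing (see Fan & Gijbels (1996)). We show that within policy iteration this difference decides stability.

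Let $K\ge0$ be an even $C^2$ kernel supported in the unit ball, with $K(0)>0$. Let $\phi(v)$ be the vector of monomials of degree at most $j$, and put $v_i=(y_i-y)/b$. The weights are
$$w_i(y)=\frac{\phi(0)^T\Gamma(y)^{-1}\phi(v_i)K(v_i)}{mb^d},\qquad\Gamma(y)=\frac1{mb^d}\sum_i K(v_i)\phi(v_i)\phi(v_i)^T.$$
This section uses estimate (4) throughout.

**Assumption 5.1** *For some $\beta\in[2,j+1]$ and every $y\in\mathcal Y$, there is a polynomial $T_y$ of degree at most $j$ with $|V^*(u)-T_y(u)|\le L_\beta|u-y|^\beta$ on $\mathcal Y$.*

The regression estimates in the next lemma are standard. The point is that they need no density for the current policy, only that its decisions lie within a fraction of a bandwidth of the optimal ones. Write $\delta_n=\|\pi_n-\pi^*\|_\infty$.

**Lemma 5.1 (One iteration)** *Suppose assumption 5.1 holds. There are $\epsilon_0,M_0>0$, independent of $L$, $L_\beta$, $\sigma$ and $\|V^*\|_\infty$, with the following property. If $b$ is small, $mb^{d+4}\ge1$ and $\delta_n\le\epsilon_0b$, then with probability at least $1-1/m$ the matrix $\Gamma$ is invertible on $\mathcal Y$ and*
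$$\delta_{n+1}\le\frac{M_0}b\big(L_\beta b^\beta+\delta_n^2+\eta\big),\qquad\eta=\sigma\sqrt{\frac{\log m}{mb^d}}+\gamma^H\|V^*\|_\infty.$$

**Proof:** Let $\Gamma^*$ be the matrix $\Gamma$ computed from the points $y_i^*$. For $b\le\ell/2$, the set $(\mathcal Y-y)/b$ contains an orthant of the unit ball. Lemma 2.2 therefore bounds the least eigenvalue of $\Gamma^*$ below, uniformly in $y$. Applied to a tent function, it also shows that each ball of radius $2b$ centered in $\mathcal Y$ contains $O(mb^d)$ of the $y_i^*$.

The entries of $K\phi\phi^T$ are Lipschitz, so $\|\Gamma-\Gamma^*\|=O(\epsilon_0)$. For small $\epsilon_0$ it follows that $\|\Gamma^{-1}\|=O(1)$, that the derivatives of $\Gamma^{-1}$ are $O(1/b)$, and that $\sum_i|\nabla w_i(y)|=O(1/b)$.

The weights reproduce polynomials of degree $j$, so
$$\sum_i\nabla w_i(y)T_y(y_i)=\nabla T_y(y)=\nabla V^*(y).$$
Let $\zeta_i=\sum_{t\le H}\gamma^{t-1}\xi_{i+t}$. Each $y_i^*$ is almost surely interior, so (1) and (3) give
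$$\nabla E_n(y)=\sum_i\nabla w_i(y)\zeta_i+O\big(L_\beta b^\beta+\delta_n^2+\gamma^H\|V^*\|_\infty\big)/b.$$

Each coordinate of $b\sum_i\nabla w_i(y)\zeta_i$ is a combination, with bounded coefficients, of the sums $(mb^d)^{-1}\sum_i\psi(v_i)\zeta_i$, where $\psi$ is an entry of $K\phi$ or one of its first derivatives. These sums vanish if $\sigma=0$. Otherwise, apply lemma 2.3 on a grid of mesh $m^{-3}$, with $\alpha=\sigma^{-1}\sqrt{\log m/(mb^d)}$ and $u$ a large multiple of $\log m$. Since $\sum_i\psi(v_i)^2=O(mb^d)$ and $\psi$ is Lipschitz, all the sums are $O(\eta)$ uniformly in $y$.

Finally, lemma 2.1.a gives $\delta_{n+1}\le\|\nabla E_n\|_\infty/\lambda$. ∎

**Theorem 5.1 (Local convergence for degree at least two)** *Let $j\ge2$ and suppose assumption 5.1 holds with $\beta>2$. Suppose that*
$$b_n/2\le b_{n+1}\le b_n,\qquad m_nb_n^{2\beta+d}\ge\log m_n\ge1,\qquad\gamma^{H_n}\le b_n^\beta.$$
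*There are $\bar b,\epsilon,M>0$ such that, if $b_0\le\bar b$ and $\delta_0\le\epsilon b_0$, then with probability at least $1-\sum_{i<n}1/m_i$,*
$$\delta_i\le\big(M+2^{-i}\epsilon b_0^{2-\beta}\big)b_i^{\beta-1},\qquad\|V^*-V^{\pi_i}\|_\infty\le\frac{\Lambda\delta_i^2}{1-\gamma}\qquad\text{for all }i\le n.$$

**Proof:** Take $\epsilon=\min\{\epsilon_0,2^{-\beta}/M_0\}$ and put $a_i=\delta_i/b_i^{\beta-1}$. At iteration $i$ we have $\eta=O(b_i^\beta)$. As long as $\delta_i\le\epsilon b_i$, lemma 5.1 gives $a_{i+1}\le M/2+a_i/2$ for a constant $M$. This yields the first bound at iteration $i+1$. It also gives
$$\delta_{i+1}/b_{i+1}\le M\bar b^{\beta-2}+\epsilon/2\le\epsilon$$
for small $\bar b$, so the induction continues. The second bound follows from (2) and (3). ∎

With $b_n=2^{-n}\bar b$, the algorithm thus converges with high probability from every policy within the fixed distance $\epsilon\bar b$ of $\pi^*$. This includes initial policies that take only finitely many values, and it includes the storage problem of section 4.

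The last result shows that degree one can go either way. It also covers degree zero with a compactly supported kernel.

**Proposition 5.1 (Degrees zero and one)** *Let $b$ be small and $mb^{d+4}\ge1$.*

*a. Let $j=1$, $\beta=2$ and $\epsilon=\min\{\epsilon_0,1/(3M_0)\}$. If $L_2\le\epsilon/(3M_0)$ and $\eta\le\epsilon b^2/(3M_0)$, then $\delta_n\le\epsilon b$ implies $\delta_{n+1}\le\epsilon b$ with probability at least $1-1/m$.*

*b. Consider example 2.1 on $[0,1]$, with $\pi_0=\pi^*$ and $\gamma^H\le b^3$. Put $\mu_r=\int_0^1v^rK(v)\,dv$. Suppose either that $j=0$ and $V(y)=y$, or that $j=1$ and $V(y)=-Gy^2$ with $G>32\mu_0/(\gamma\mu_2)$. With probability at least $1-1/m$, the policy $\pi_1$ avoids $[b,4b]$. The next estimate is then undefined at $5b/2$ for every bandwidth $b_1\le b$.*

**Proof:** Part a follows by substitution in lemma 5.1.

For part b, lemma 2.2 gives the normalized empirical kernel moments up to $O(b)$. If $j=0$, then $E_0(0)=b\mu_1/\mu_0+O(b^2)$ and $E_0=O(b^2)$ on $[b,1-b]$. If $j=1$, then $E_0(y)=-Gb^2\sum_i w_i(y)v_i^2+O(b^3)$. Hence $E_0=-Gb^2\mu_2/\mu_0+O(b^3)$ on $[b,1-b]$, while
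$$E_0(0)=Gb^2\,\frac{\mu_1\mu_3-\mu_2^2}{\mu_0\mu_2-\mu_1^2}+O(b^3)\ge-O(b^3)$$
by the Cauchy-Schwarz inequality. In both cases, for $y\in[b,4b]$ and small $b$,
$$\gamma\big(\tfrac12E_0(0)+\tfrac12E_0(2y)-E_0(y)\big)>16b^2\ge y^2.$$
Apply lemma 2.1.b with $z=0$. ∎

## 6 Conclusion

With continuous actions, coverage depends on the smoother as well as on the decision problem. Nadaraya-Watson smoothing destroys it in $O(\log\log(1/b))$ iterations, even from the optimal policy, while local quadratic regression maintains enough of it to converge locally. This does not contradict convergence theorems that assume coverage for all policies. It shows that the algorithm itself can violate their hypothesis, and that their conclusion can then fail.

The analysis has several limits. It assumes that the decision selects the post-decision state freely, that the optimal policy covers the space in one step, and that each iteration uses only fresh data. For ordinary Nadaraya-Watson weights at polynomial sample sizes, theorem 3.1 requires $\sigma=0$ and estimate (4). Otherwise it needs the widening in (6) or very large samples. Permanent failure is proved only for the storage problem, and whether it holds throughout the class remains open.
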